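# Classification of complete projective measurements recoverable by one-way detection behind a beam splitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which complete projective measurements of a light field can be recovered after a beam splitter has mixed the field with vacuum noise. The two output ports are measured by arbitrary detectors that share no entanglement, and the second detector may depend on the outcome of the first. We prove that recovery for all input states is possible, even as a limit, if and only if the measurement combines homodyne detection on some modes with displaced photon counting on the others. This holds for every splitting ratio strictly between 0 and 1 and any number of modes, including continuous-mode fields. For a single pulse mode detected in real time with only classical memory, we prove the same dichotomy without assuming completeness.

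## 1. INTRODUCTION

A quantum filter estimates the state of an open system from a measurement of the light that leaves it [3], [15]. In principle any commuting family of field observables can serve as the measurement. Most of the theory, however, is built on homodyne detection and photon counting, both for vacuum inputs [6] and for single-photon inputs [7].

In an experiment, the light may be mixed with vacuum noise before it is detected. Dong, Zhang and Amini [4], [5] modeled this by a beam splitter and proposed to measure both output ports. They derived single-photon filters for two pairs of detectors, and their simulations of a two-level atom gave a performance close to the noiseless one. Their work raises a basic question: for which ideal measurements can separate detectors on the two ports restore the ideal filter? Homodyne detection and photon counting are well-known examples, since weighted photocurrents or counts can be added. The problem is to find all examples when the detectors are arbitrary.

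The closest earlier results concern particular detectors or a few input states. Van Loock and Lütkenhaus [8] gave criteria for implementing a projective measurement with linear optics followed by counters or homodyne detectors. Any two orthogonal pure states can be distinguished by local measurements with feedforward [14], and asymptotically by beam splitters, displacements and counters [12], [13]. The case of more states was raised in [12]. Diffusions and jumps also appear in Holevo's classification of continuous measurements (see [9]), which assumes a semigroup structure in time. For states, the analogous problem is classical: coherent states are the only pure states that a beam splitter turns into product states [1].

In this paper, we solve the problem for complete projective measurements, with one-way communication between the detectors. Recovery is required for all states of the modes considered, and limits of detection schemes are allowed. The results are as follows.

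1. Recovery behind one beam splitter, of any ratio strictly between 0 and 1, forces the measurement to be a combination of homodyne detection and displaced photon counting (Theorem 3.1). No Markov, Gaussian or moment assumption is made.
2. For one mode, a projective measurement that is recoverable when the first detector receives arbitrarily small fractions of the light is a function of a quadrature or of a displaced photon number. Completeness is not needed (Theorem 3.2).
3. Dividing a pulse into its past and future is itself a splitting. We therefore obtain all projective measurements of one pulse mode that a real-time receiver with classical memory can approximate. We also obtain the complete ones for finitely many fully overlapping modes (Corollary 3.2).

The proof starts from a positivity property of a second-quantized operator. For Gaussian and Poisson measures such positivity is familiar from Mehler-type formulas [2]. We show that recoverability implies it at every coherent state, and that this forces the Gaussian and Poisson structure.

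Section 2 gives the definitions and the elementary direction. Section 3 contains the classification, its consequences and some examples. Section 4 concludes.

*Notation.* Hilbert spaces are complex and separable, and inner products are linear in the second argument. The adjoint is denoted by $\dagger$. A conjugation is an antiunitary involution. A POVM is a family of positive operators with sum $I$. Weak convergence of operators means convergence of all matrix elements.

## 2. PRELIMINARY

### A. Fields and Beam Splitters

Let $\mathsf h\neq\{0\}$ be the space of modes, for example $L^2(\mathbb R_+)$, and let $\mathsf F=\Gamma(\mathsf h)$ be its boson Fock space [10]. The exponential vectors $e(\alpha)=\sum_n\alpha^{\otimes n}/\sqrt{n!}$ span a dense subspace, and $\Omega=e(0)$ is the vacuum. We identify $\xi\in\mathsf h$ with the single-photon vector $B^\dagger(\xi)\Omega$. Put

$$W(\alpha)=e^{B^\dagger(\alpha)-B(\alpha)},\qquad c_\alpha=W(\alpha)\Omega .$$

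For a linear or antilinear contraction $u$, second quantization is defined by $\Gamma(u)e(\alpha)=e(u\alpha)$. For unitary $u$, the operators $W(b,u)=W(b)\Gamma(u)$ satisfy

$$W(b,u)W(b',u')=e^{-i\,\mathrm{Im}\langle b,ub'\rangle}\,W(b+ub',uu').\tag{2.1}$$

Hence, if $W(b,u)$ and $W(b',u')$ commute, then

$$uu'=u'u,\qquad (u-I)b'=(u'-I)b.\tag{2.2}$$

A passive splitter with vacuum in its unused input is described by an operator $0\le K\le I$ on $\mathsf h$ and the isometry

$$V_Ke(\alpha)=e(K^{1/2}\alpha)\otimes e((I-K)^{1/2}\alpha).$$

Further isometries on the separate outputs can be absorbed into the detectors. The beam splitter of [4] has $K=(1-r^2)I$. If $u$ commutes with $K$, evaluation on exponential vectors gives

$$V_KW(b,u)=\big[W(K^{1/2}b,u)\otimes W((I-K)^{1/2}b,u)\big]V_K.\tag{2.3}$$

### B. Measurements and Filters

We identify a *projective measurement* with the abelian von Neumann algebra $\mathcal M$ generated by its projections. It is *complete* if $\mathcal M$ is maximal abelian. For discrete outcomes this means measurement in an orthonormal basis. A *partition* is a finite family of projections $P_k\in\mathcal M$ with sum $I$.

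A *scheme* measures the first port with a finite POVM $(A_y)$, and then the second port with a finite POVM $(C_{k|y})_k$ that depends on $y$. Its effect on the incoming field is

$$G_k=V_K^\dagger\Big(\sum_yA_y\otimes C_{k|y}\Big)V_K.$$

**Definition 1.** The measurement $\mathcal M$ is *$K$-recoverable* if, for every partition $(P_k)$ in $\mathcal M$, there is a sequence of schemes with $G_k\to P_k$ weakly for all $k$.

Detectors with continuous outcomes are included. Indeed, a measurable map $y\mapsto(C_{k|y})_k$ takes values in a weakly compact metrizable set, so it is a pointwise limit of maps with finitely many values.

If a system and the field have joint state $\varrho$, the ideal unnormalized conditional states are $\mathrm{Tr}_{\mathsf F}[(I\otimes P_k)\varrho]$. A scheme replaces $P_k$ by $G_k$. Thus recoverability says that one sequence of schemes restores the ideal filter for every system and every $\varrho$. If it fails, there are a partition, finitely many input states and an $\epsilon>0$ such that every scheme gets some outcome probability wrong by at least $\epsilon$.

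### C. Homodyne Detection and Photon Counting

**Definition 2.** Let $\mathsf h=\mathsf h_0\oplus\mathsf h_1$, and let $j$ be a conjugation on $\mathsf h_0$. Let $\mathcal D$ be a maximal abelian algebra on $\mathsf h_1$, represented as $L^\infty(S,\mu)$ on $\mathsf h_1=L^2(S,\mu)$ with $\mu$ $\sigma$-finite. Let $\beta:S\to\mathbb C$ be measurable. The *hybrid measurement* with these data is generated by

$$W\big(b_0\oplus(v-1)\beta,\;I\oplus v\big),\qquad jb_0=-b_0,\quad |v|=1,\quad (v-1)\beta\in L^2.\tag{2.4}$$

It is *compatible with $K$* if $K=K_0\oplus K_1$, where $K_0j=jK_0$ and $K_1\in\mathcal D$.

The generators commute by (2.1), because

$$\langle b,ub'\rangle=\langle b_0,b_0'\rangle-\int(v-1)(v'-1)|\beta|^2d\mu$$

has a real first term and a symmetric second term.

On $\mathsf h_0$, one measures the quadratures $B(\xi)+B^\dagger(\xi)$ with $j\xi=\xi$. On $\mathsf h_1$, one counts photons, resolved in $S$, after adding the local oscillator $\beta$. These are the standard Gaussian and Poisson observables of Fock space [10]. Conjugation by any $W(\gamma)$ changes only $\beta$ in the data. It also preserves $K$-recoverability, by (2.3).

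**Lemma 2.1.** A hybrid measurement determines $\mathsf h_0$, $j$ and $\mathcal D$. If it is compatible with $K$, it is $K$-recoverable. Recovery is then exact with two fixed hybrid detectors.

*Proof.* Suppose that two sets of data, one of them primed, give the same algebra. All their generators commute. The functions $v'=1-2\cdot1_E$ with $\int_E|\beta'|^2d\mu'<\infty$ generate $\mathcal D'$ and have no common nonzero fixed vector. By (2.2), $I\oplus v'$ fixes every $b_0$. Hence $\mathsf h_0\subset\mathsf h_0'$, and equality follows by symmetry.

Commutation of $W(sb_0)$ and $W(b_0')$ for all real $s$ makes every $\langle b_0,b_0'\rangle$ real, so $j=j'$. Finally, $\mathcal D$ and $\mathcal D'$ commute by (2.2), so they are equal.

Now assume compatibility. For each generator (2.4), the two factors in (2.3) belong to the hybrid algebras $\mathcal M_1$ and $\mathcal M_2$ with local oscillators $K_1^{1/2}\beta$ and $(1-K_1)^{1/2}\beta$. Let $\mathcal N\subset\mathcal M_1\otimes\mathcal M_2$ be generated by these products. The range of $V_K$ reduces $\mathcal N$, so $Y\mapsto V_K^\dagger YV_K$ is a normal $*$-homomorphism of $\mathcal N$ onto $\mathcal M$. Every partition in $\mathcal M$ therefore lifts to a partition in $\mathcal N$, which is a function of the two detector records. ∎

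## 3. RECOVERY OF MEASUREMENTS FROM VACUUM NOISE

Subsection A derives a necessary condition for recovery. Subsections B and C turn it into a family of symmetries, and subsection D obtains the classification. Incomplete measurements and real-time detection are treated in subsections E and F. Examples are given in subsection G.

### A. A Positivity Constraint

Fix a scheme and a partition. Choose operators $R_y$ with $R_y^\dagger R_y=A_y$, and define

$$\hat V\psi=\bigoplus_y(R_y\otimes I)V_K\psi,\qquad \hat G_k=\bigoplus_yI\otimes C_{k|y}.$$

Then $\hat V$ is an isometry and $\hat V^\dagger\hat G_k\hat V=G_k$. Since $\hat G_k^2\le\hat G_k$,

$$\|(\hat G_k\hat V-\hat VP_k)\psi\|^2\le\langle\psi,(G_k-G_kP_k-P_kG_k+P_k)\psi\rangle=:\varepsilon_k(\psi)^2.\tag{3.1}$$

The right side tends to zero when $G_k\to P_k$ weakly. We write

$$T=\Gamma(K),\qquad T_\alpha=W(\alpha)TW(\alpha)^\dagger .$$

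**Lemma 3.1.** Let $0\le K\le I$. For every scheme and every $\alpha\in\mathsf h$,

$$\mathrm{dist}\big(\langle P_kc_\alpha,T_\alpha P_lc_\alpha\rangle,\,[0,\infty)\big)\le\varepsilon_k(c_\alpha)+\varepsilon_l(c_\alpha).\tag{3.2}$$

Consequently, if $\mathcal M$ is $K$-recoverable, then

$$\langle\varphi c_\alpha,T_\alpha\varphi'c_\alpha\rangle\in\mathbb R\tag{3.3}$$

for all $\alpha\in\mathsf h$ and all self-adjoint $\varphi,\varphi'\in\mathcal M$.

*Proof.* We have $V_Kc_\alpha=c'\otimes c''$ with coherent unit vectors $c',c''$. Moreover,

$$V_K^\dagger(I\otimes|c''\rangle\langle c''|)V_K=T_\alpha .$$

For $\alpha=0$, both sides have matrix element $e^{\langle\gamma,K\gamma'\rangle}$ between $e(\gamma)$ and $e(\gamma')$. The general case follows from (2.3).

Let $\Pi=\bigoplus_yI\otimes|c''\rangle\langle c''|$. Then

$$\langle P_kc_\alpha,T_\alpha P_lc_\alpha\rangle=\langle\hat VP_kc_\alpha,\Pi\hat VP_lc_\alpha\rangle .$$

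By (3.1), this differs by at most $\varepsilon_k(c_\alpha)+\varepsilon_l(c_\alpha)$ from

$$\langle\hat G_k\hat Vc_\alpha,\Pi\hat G_l\hat Vc_\alpha\rangle=\sum_y\langle c',A_yc'\rangle\langle c'',C_{k|y}c''\rangle\langle c'',C_{l|y}c''\rangle\ge0 .$$

This proves (3.2). Any two projections of $\mathcal M$ are sums of elements of one partition. Thus (3.3) follows by taking limits of schemes, and then real linear combinations and norm limits of projections. ∎

### B. Cyclic Coherent States

In subsections B–D, $\mathcal M$ is complete. By the spectral theorem we may write $\mathsf F=L^2(X,\nu)$ and $\mathcal M=L^\infty(X,\nu)$, with $\nu$ a probability measure. Call $\alpha\in\mathsf h$ *cyclic* if $\mathcal Mc_\alpha$ is dense. This means that $e(\alpha)\neq0$ almost everywhere.

We use the following fact. If $f(\lambda)=\sum\lambda^np_n$ is an entire $L^2$-valued function, then $\sum R^n\|p_n\|_{L^1}<\infty$ for every $R>0$. Hence $f_x(\lambda)=\sum\lambda^np_n(x)$ is entire for almost every $x$. A nonzero entire function has countably many zeros. Fubini's theorem therefore gives, for each fixed $\lambda_0$ and almost every $\lambda$,

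$$\{f(\lambda_0)\ne0\}\subset\{f(\lambda)\ne0\}\quad\text{up to a null set.}\tag{3.4}$$

**Lemma 3.2.** A cyclic $\alpha$ exists. If $0$ is cyclic, then for every $\alpha$ the vector $\lambda\alpha$ is cyclic for almost every $\lambda\in\mathbb C$.

*Proof.* The second statement is (3.4) for $f(\lambda)=e(\lambda\alpha)$.

For the first, put $s(\alpha)=\nu\{e(\alpha)\ne0\}$. By (3.4), for almost every point $\gamma$ on a complex line through $\alpha$ and $\alpha'$, the support of $e(\gamma)$ contains the supports of $e(\alpha)$ and $e(\alpha')$. Countably many exponential vectors span a dense subspace, so their supports cover $X$. Combining finitely many of them shows that $\sup s=1$.

The same line argument now shows that each set $\{s>1-1/n\}$ is dense. These sets are open, because the measure of the support is lower semicontinuous under $L^2$ convergence. Baire's theorem gives a point with $s=1$. ∎

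For cyclic $\alpha$, define a conjugation of $\mathsf F$ by

$$J_\alpha\psi=\frac{c_\alpha}{\overline{c_\alpha}}\,\overline\psi,$$

where the bar is complex conjugation in $L^2(X,\nu)$. Equivalently, $J_\alpha\varphi c_\alpha=\varphi^\dagger c_\alpha$ for $\varphi\in\mathcal M$.

The vectors $\varphi c_\alpha$ with $\varphi=\varphi^\dagger$ are dense in the fixed space of $J_\alpha$. A bounded operator with real matrix elements between these vectors therefore commutes with $J_\alpha$. In particular, (3.3) gives

$$J_\alpha T_\alpha=T_\alpha J_\alpha .\tag{3.5}$$

### C. Second Quantization of the Conjugations

The main step is to show that $J_\alpha$ comes from a conjugation of the mode space.

**Lemma 3.3.** Suppose that $K$ is injective, $\|K\|<1$, and (3.3) holds. For every cyclic $\alpha$, there is a conjugation $j_\alpha$ of $\mathsf h$ such that

$$J_\alpha=W(\alpha)\Gamma(j_\alpha)W(\alpha)^\dagger .\tag{3.6}$$

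*Proof.* Condition (3.3) is preserved when $\mathcal M$ is conjugated by a displacement, so we may take $\alpha=0$. Write $J=J_0$ and $\kappa=\|K\|\in(0,1)$. Call a vector *real* if $J$ fixes it.

Let $\mathsf R\subset\mathsf h$ be the closed real subspace of real single-photon vectors. By (3.5), $K\mathsf R\subset\mathsf R$. The Neumann series gives $(I-K)\mathsf R=\mathsf R$. Also, $K\mathsf R$ is dense in $\mathsf R$, since $K$ is symmetric and injective there.

*Step 1: differentiation.* Fix $h\in\mathsf R$ and put $Z=B^\dagger(h)-B(h)$. On the $n$-photon space, $T^{1/2}$ has norm at most $\kappa^{n/2}$. Thus $ZT^{1/2}$ and $Z^2T^{1/2}$ are bounded. It follows that $W(th)T^{1/2}$, and hence $T_{th}$, is norm differentiable at $t=0$ for real $t$. Using $TB^\dagger(h)=B^\dagger(Kh)T$, we find

$$\frac{d}{dt}T_{th}\Big|_{t=0}=Y+Y^\dagger,\qquad Y=B^\dagger((I-K)h)\,T .$$

The derivative of $c_{th}$ at $0$ is $h$. Differentiating (3.3) along $th$ shows that

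$$\langle\varphi h,T\varphi'\Omega\rangle+\langle\varphi\Omega,T\varphi'h\rangle+\langle\varphi\Omega,(Y+Y^\dagger)\varphi'\Omega\rangle$$

is real. The first two terms are real, because $h$ and $\Omega$ are real and $\varphi,\varphi',T$ commute with $J$. Hence $Y+Y^\dagger$ commutes with $J$.

*Step 2: separating creation from annihilation.* For $n\ge0$, let $\Pi_n$ be the spectral projection of $T$ for $(\kappa^{n+1},\kappa^n]$. These projections commute with $J$, and they sum to $I$ because $T$ is injective.

In a spectral representation of $K$, the operator $T$ multiplies a wave function by the product of the values of $K$ at its arguments. Creating a photon adds a factor at most $\kappa$. Thus $\Pi_mY\Pi_n=0$ for $m\le n$, and the same holds for $Y_0=Y-JYJ$. Step 1 gives $Y_0^\dagger=-Y_0$, so the blocks with $m\ge n$ vanish too. Therefore $Y_0=0$. We have shown that $B^\dagger(\xi)T$ commutes with $J$ for every $\xi\in\mathsf R$.

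*Step 3: products of real modes.* We claim that $B^\dagger(\xi_1)\cdots B^\dagger(\xi_n)\Omega$ is real whenever all $\xi_l\in\mathsf R$. This is true for $n=0$. If it is true for $n$, Step 2 shows that

$$B^\dagger(\xi)B^\dagger(K\xi_1)\cdots B^\dagger(K\xi_n)\Omega$$

is real for $\xi\in\mathsf R$. Density of $K\mathsf R$ gives the claim for $n+1$.

Inner products on $\mathsf R$ are real. So $\mathsf h'=\mathsf R+i\mathsf R$ is closed, reduces $K$, and has a conjugation $j$ with fixed space $\mathsf R$. The claim shows that $J=\Gamma(j)$ on $\Gamma(\mathsf h')$.

*Step 4: all modes are reached.* Suppose that $\mathsf h''=\mathsf h\ominus\mathsf h'$ is nonzero, and put $\sigma=\|K|_{\mathsf h''}\|>0$. The space $\Gamma(\mathsf h')^\perp$ is invariant under $J$ and $T$. It consists of the sectors with at least one photon in $\mathsf h''$. On its part with at least two photons in total, $T\le\kappa\sigma$.

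The spectral subspace of $T|_{\Gamma(\mathsf h')^\perp}$ for $(\kappa\sigma,1]$ is therefore a nonzero subspace of the single-photon space $\mathsf h''$. It is invariant under $J$, so it contains a nonzero real vector. That vector lies in $\mathsf R\subset\mathsf h'$, a contradiction. Hence $\mathsf h'=\mathsf h$. ∎

### D. Classification of Complete Measurements

Suppose that $\mathcal M$ is $K$-recoverable, with $K$ injective and $\|K\|<1$. Let $0\le K'\le I$ be any operator for which $\mathcal M$ is also recoverable, for instance $K'=K$. We show that $\mathcal M$ is hybrid and compatible with $K'$.

By Lemma 3.2, after a displacement we may assume that $0$ is cyclic. We choose $\nu$ so that $\Omega=1$, and write $j=j_0$. For cyclic $\alpha$, the unitary

$$U_\alpha=J_\alpha J_0$$

is multiplication by $e(\alpha)/\overline{e(\alpha)}$, so it belongs to $\mathcal M$. By (3.6), it equals $W(b_\alpha,u_\alpha)$ up to a phase, where

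$$b_\alpha=\alpha-j_\alpha\alpha,\qquad u_\alpha=j_\alpha j .\tag{3.7}$$

*These unitaries generate $\mathcal M$.* Let $\mathbb E$ be conditional expectation onto the $\sigma$-field generated by the $U_\alpha$. Fix any $\alpha\in\mathsf h$, and put

$$f(\lambda)=e(\lambda\alpha),\qquad g(\lambda)=\mathbb Ef(\lambda).$$

For almost every $x$, the functions $f_x$ and $g_x$ are entire and equal to $1$ at $0$. For almost every $\lambda$, the vector $\lambda\alpha$ is cyclic and $f(\lambda)=U_{\lambda\alpha}\overline{f(\lambda)}$. Applying $\mathbb E$ gives $g(\lambda)=U_{\lambda\alpha}\overline{g(\lambda)}$.

By Fubini's theorem, for almost every $x$ the meromorphic function $g_x/f_x$ is real almost everywhere. It is therefore constant, and equal to $1$. Thus $\mathbb E$ fixes every exponential vector, so $\mathbb E=I$.

*The homodyne part.* By (2.2), the $u_\alpha$ commute. Let $\mathsf h_0$ be their common fixed space, and let $\mathsf h_1=\mathsf h_0^\perp$. Since $ju_\alpha j=u_\alpha^{-1}$, the conjugation $j$ preserves both spaces. So does $j_\alpha=u_\alpha j$, and it agrees with $j$ on $\mathsf h_0$. If $\alpha_0$ is the $\mathsf h_0$-component of $\alpha$, then that of $b_\alpha$ is $\alpha_0-j\alpha_0$. This vector changes sign under $j$, as required in (2.4).

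Apply (3.5) to $K'$ and use (3.6). This shows that $\Gamma(K')$ commutes with $\Gamma(j_\alpha)$, so $K'$ commutes with every $j_\alpha$ and $u_\alpha$. In particular, $K'=K_0'\oplus K_1'$ with $K_0'j=jK_0'$.

*The counting part.* Choose a maximal abelian algebra $\mathcal D$ on $\mathsf h_1$ containing $K_1'$ and all the restrictions $v_\alpha=u_\alpha|_{\mathsf h_1}$. Represent it in any way as $L^\infty(S,\mu)$ on $L^2(S,\mu)$. Let $d_\alpha$ be the $\mathsf h_1$-component of $b_\alpha$.

By separability, some sequence $v_{\alpha_n}$ has no common nonzero fixed vector. For almost every $s\in S$ there is thus a first $n$ with $v_{\alpha_n}(s)\ne1$. With this $n$, set

$$\beta(s)=\frac{d_{\alpha_n}(s)}{v_{\alpha_n}(s)-1}.$$

Equation (2.2) gives $(v_\alpha-1)d_{\alpha_n}=(v_{\alpha_n}-1)d_\alpha$. Hence $d_\alpha=(v_\alpha-1)\beta$ for every cyclic $\alpha$.

Every $U_\alpha$ is now, up to a phase, of the form (2.4). So $\mathcal M$ is contained in a hybrid algebra compatible with $K'$. That algebra is abelian and $\mathcal M$ is maximal abelian, so they coincide.

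By Lemma 2.1, a hybrid measurement is always $(I/2)$-recoverable, so the argument applies to it with $K=I/2$ and arbitrary $K'$. Together with that lemma, we have proved the following theorem.

**Theorem 3.1.** Let $\mathcal M$ be a complete projective measurement on $\Gamma(\mathsf h)$, where $\mathsf h$ is any separable space of modes, and let $0\le K\le I$.

(a) If $K$ is injective, $\|K\|<1$ and $\mathcal M$ is $K$-recoverable, then $\mathcal M$ is hybrid.

(b) If $\mathcal M$ is hybrid, it is $K$-recoverable if and only if it is compatible with $K$.

In particular, for any fixed $0<r<1$, $\mathcal M$ is recoverable behind the beam splitter $K=(1-r^2)I$ if and only if it is hybrid.

**Remark 3.1.** For a complete measurement, approximate recovery at one ratio with arbitrary detectors and feedforward thus implies exact recovery at every ratio. The exact recovery needs only fixed homodyne detectors and counters. When recovery fails, (3.2) can be used to bound the error from below.

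### E. Incomplete Measurements of One Mode

Now let $\mathsf h=\mathbb C$, with annihilation operator $a$, number operator $N=a^\dagger a$ and number states $|p\rangle$. Suppose that $\mathcal M$, which need not be complete, is $\eta$-recoverable for arbitrarily small $\eta>0$. We use the idea that the first detector must preserve orthogonality [8], [14], together with a weak-tap expansion of the kind used in [12], [13]. Here the first detector is arbitrary.

Fix such an $\eta$, and write $Q(E)=V_\eta^\dagger(E\otimes I)V_\eta$. Let the projections $P^{(1)},P^{(2)},\dots$ generate $\mathcal M$. For each $n$, choose a scheme approximating the partition generated by the first $n$ projections. We require that, after merging outcomes, the error $\varepsilon(|p\rangle)$ in (3.1) for $P^{(l)}$ is at most $1/n$ for all $l,p\le n$.

Decompose each $A_y$ into countably many terms $|g\rangle\langle g|$, and take $R_y\psi=(\langle g,\psi\rangle)_g$. For real weights $|\lambda_g|\le1$, put $E=\sum_g\lambda_g|g\rangle\langle g|$. Then $Q(E)=\hat V^\dagger\hat\lambda\hat V$, where the diagonal contraction $\hat\lambda$ commutes with every $\hat G_k$. By (3.1),

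$$\big|\langle p|[Q(E),P^{(l)}]|q\rangle\big|\le2/n,\qquad l,p,q\le n.\tag{3.8}$$

Write $g_p=\langle p|g\rangle$, $E_{pq}=\langle p|E|q\rangle$ and $\delta=\sum_g|g_0g_1|\le1$. We make two choices of weights. First, one of the choices $\mathrm{sign}\,\mathrm{Re}(g_1\overline{g_0})$ and $\mathrm{sign}\,\mathrm{Im}(g_1\overline{g_0})$ gives a self-adjoint contraction $E$ with

$$|E_{10}|\ge\delta/2.\tag{3.9}$$

Second, the indicator of $|g_1|>|g_0|$ gives an operator $0\le F\le I$ with

$$F_{00}\le\delta,\qquad F_{11}\ge1-\delta,\qquad |F_{10}|\le\delta,\qquad |F_{20}|\le\sqrt\delta.\tag{3.10}$$

Let $n\to\infty$ along a subsequence on which $\delta$ converges and $E,F$ converge weakly. For each admissible $\eta$ we obtain $\delta,E,F$ satisfying (3.9) and (3.10). By (3.8), $Q(E)$ and $Q(F)$ commute with $\mathcal M$.

On vectors with finitely many photons,

$$Q(E)=\sum_{p,q}E_{pq}\frac{\eta^{(p+q)/2}}{\sqrt{p!\,q!}}\,a^{\dagger p}(1-\eta)^Na^q .$$

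For a fixed such vector $\psi$, only finitely many $q$ contribute. Also, on vectors with at most $m$ photons, $a^{\dagger p}/\sqrt{p!}$ has norm $\binom{m+p}{p}^{1/2}$. Hence, uniformly over contractions $E$,

$$
\begin{aligned}
Q(E)\psi={}&E_{00}\psi+\sqrt\eta\,(E_{10}a^\dagger+E_{01}a)\psi\\
&+\eta\Big[(E_{11}-E_{00})N+\frac{E_{20}a^{\dagger2}+E_{02}a^2}{\sqrt2}\Big]\psi+O_\psi(\eta^{3/2}).
\end{aligned}
$$

We now let $\eta\to0$, passing to subsequences as needed. If $\delta/\sqrt\eta\to\infty$, then (3.9) gives, for some $\theta$,

$$\frac{Q(E)-E_{00}}{\sqrt\eta\,|E_{10}|}\,\psi\longrightarrow(e^{i\theta}a^\dagger+e^{-i\theta}a)\psi .$$

If $\delta/\sqrt\eta$ stays bounded, then (3.10) gives, with $\beta=\lim F_{10}/\sqrt\eta$,

$$\frac{Q(F)-F_{00}}{\eta}\,\psi\longrightarrow(N+\beta a^\dagger+\overline\beta a)\psi .$$

In both cases, bounded self-adjoint operators commuting with $\mathcal M$ converge on a core of the self-adjoint limit. Such convergence implies strong resolvent convergence [11, Theorem VIII.25]. Thus $\mathcal M$ commutes with the spectral projections of the limit. Each of the two possible limits has simple spectrum, so these projections generate a maximal abelian algebra, which must contain $\mathcal M$. Lemma 2.1 gives the converse, and we obtain the following theorem.

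**Theorem 3.2.** A projective measurement $\mathcal M$ of one mode is $\eta$-recoverable for arbitrarily small $\eta>0$ if and only if one of the following holds:

(a) all elements of $\mathcal M$ are functions of one quadrature $e^{i\theta}a^\dagger+e^{-i\theta}a$;

(b) all elements of $\mathcal M$ are functions of one displaced photon number $(a+\beta)^\dagger(a+\beta)$.

It is then $\eta$-recoverable for every $\eta\in[0,1]$.

### F. Real-time Detection

Let $\mathsf h$ be a closed subspace of $L^2(\mathbb R_+)$, with all other modes in the vacuum. Define $K_\tau$ on $\mathsf h$ by

$$\langle\xi,K_\tau\zeta\rangle=\int_0^\tau\overline{\xi(t)}\zeta(t)\,dt .$$

The factorization into past and future sends $e(\alpha)$ to $e(\alpha1_{[0,\tau]})\otimes e(\alpha1_{(\tau,\infty)})$. This is $V_{K_\tau}$ up to isometries on the two factors. A receiver that keeps only classical information at time $\tau$ therefore performs a scheme for $K_\tau$, whatever detectors and feedback it uses.

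We call $\mathcal M$ *real-time* if it is $K_\tau$-recoverable for every $\tau>0$. Every projective measurement that can be approximated by receivers with only classical memory has this property. Such receivers include adaptive homodyne detection [15] and counting with an adaptive local oscillator [13].

**Corollary 3.1.** Let $\mathsf h=L^2(\mathbb R_+)$ and $0<r<1$. A complete real-time projective measurement is $(1-r^2)I$-recoverable if and only if it has the following form. On a fixed measurable set of times $\Delta$, it is homodyne detection with a deterministic phase $\theta(t)$. Outside $\Delta$, it is photon counting with a deterministic local oscillator $\beta(t)$.

*Proof.* Sufficiency is Lemma 2.1. Conversely, Theorem 3.1 shows that the measurement is hybrid and compatible with every $K_\tau=1_{[0,\tau]}$. These projections generate the maximal abelian algebra $L^\infty(\mathbb R_+)$. Hence $\mathsf h_0=L^2(\Delta)$ for some $\Delta$, and $\mathcal D=L^\infty(\Delta^c)$. The composition of $j$ with complex conjugation is a unitary commuting with $L^\infty(\Delta)$. It is therefore multiplication by some $e^{2i\theta(t)}$. ∎

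**Corollary 3.2.** Let $\mathsf h\subset L^2(\mathbb R_+)$ have finite dimension $d$.

(a) If $d=1$, a projective measurement is real-time if and only if it is a function of one quadrature or of one displaced photon number.

(b) Suppose that $d\ge2$ and that every nonzero element of $\mathsf h$ is nonzero almost everywhere, as for real-analytic pulses. A complete projective measurement is real-time if and only if it is the joint measurement of $B(\xi_k)+B^\dagger(\xi_k)$ for an orthonormal basis $\xi_1,\dots,\xi_d$ with a common phase. This means that all $e^{-i\theta(t)}\xi_k(t)$ are real for one function $\theta$.

*Proof.* For $d=1$, the number $K_\tau$ takes every value in $(0,1)$, so Theorem 3.2 applies.

In (b), every $K_\tau$ has its eigenvalues in $(0,1)$. By Theorem 3.1, the measurement is real-time exactly when it is hybrid and compatible with all $K_\tau$. If $\mathsf h_1\ne\{0\}$, a minimal projection of $\mathcal D$ gives a common eigenvector $\xi$ of the $K_\tau$. For nonzero $\zeta\in\mathsf h$ orthogonal to $\xi$, we get $\int_0^\tau\overline\zeta\xi\,dt=0$ for all $\tau$. Then $\overline\zeta\xi=0$ almost everywhere, which is impossible.

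So $\mathsf h=\mathsf h_0$. In an orthonormal basis fixed by $j$, compatibility says that all matrices $K_\tau$ are real. Equivalently, all $\overline{\xi_k}\xi_l$ are real almost everywhere. Take $\theta=\arg\xi_1$. ∎

**Remark 3.2.** The measurements in Corollary 3.2 are implemented by an ordinary homodyne detector or a counter with a fixed local oscillator. By part (a), the projection onto a state $\psi$ of a pulse can be approximated in real time, for all inputs, only if $\psi$ is a displaced number state. This excludes squeezed states and cat states, for example. There is no conflict with [12], where the input is known to lie in a two-dimensional subspace.

### G. Examples

**Example 3.1 (completeness is needed in Theorem 3.1).** Take one mode, $K=1/2$ and $\gamma\ne0$. Put

$$\psi=e(\gamma)-e(-\gamma),\qquad s_\pm=e(\gamma/\sqrt2)\pm e(-\gamma/\sqrt2).$$

Then $s_+\perp s_-$, and

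$$V_K\psi=\tfrac12(s_+\otimes s_-+s_-\otimes s_+),\qquad V_K^\dagger(s_\pm\otimes s_\mp)=\psi .$$

Let each detector distinguish $s_+$, $s_-$ and their orthogonal complement. Accept when the outcomes are $(+,-)$ or $(-,+)$. The resulting effect has range $\mathbb C\psi$ and fixes $\psi$, so it is the projection onto this odd cat state. This incomplete measurement is exactly recoverable at $K=1/2$, although it is not a function of a hybrid measurement.

**Example 3.2 (two-way communication gives more).** Take two modes. Measure a quadrature $x_1$ of the first. Then measure $x_2$ if $x_1>0$, and the conjugate quadrature $p_2$ otherwise. This measurement is complete. It is not hybrid, because a hybrid measurement containing $x_1$ is a tensor product over the two modes. Two detectors behind a beam splitter can recover it if they exchange their records for the first mode before measuring the second.

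**Example 3.3 (no complete real-time measurement).** Let $\mathsf h$ be spanned by $e^{-t}$ and $e^{-(2+i)t}$. A basis with a common phase would give a Möbius transformation taking the spiral $e^{-(1+i)t}$ into the extended real line. The spiral lies on no circle or line. By Corollary 3.2, no complete projective measurement of these two modes can be approximated in real time.

## 4. CONCLUSIONS

We have shown that combinations of homodyne detection and displaced photon counting are the only complete projective measurements that can be recovered behind a beam splitter with one-way feedforward. For these measurements, the strategy of detecting both ports proposed in [4] can restore the ideal filter exactly. For every other complete projective measurement, an error remains on some inputs whichever detectors are used. We have also classified the real-time projective measurements of one pulse mode, and the complete ones of finitely many fully overlapping modes.

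Three problems are not settled here: incomplete measurements at a single splitting ratio, recovery with two-way communication, and recovery on inputs of bounded photon number. Examples 3.1 and 3.2 show that the first two have different answers from Theorem 3.1.

## REFERENCES

[1] Y. Aharonov, D. Falkoff, E. Lerner, and H. Pendleton, A quantum characterization of classical radiation, Ann. Phys., vol. 39, pp. 498–512, 1966.

[2] D. Applebaum and J. van Neerven, Second quantisation for skew convolution products of measures in Banach spaces, Electron. J. Probab., vol. 19, no. 11, pp. 1–17, 2014.

[3] V. P. Belavkin, Nondemolition measurements, nonlinear filtering and dynamic programming of quantum stochastic processes, Modeling and Control of Systems, pp. 245–265, Springer, 1989.

[4] Z. Dong, G. Zhang, and N. H. Amini, Quantum filtering for multiple measurements driven by fields in single-photon states, arXiv:1511.08335, 2015.

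[5] Z. Dong, G. Zhang, and N. H. Amini, Single-photon quantum filtering with multiple measurements, arXiv:1801.03267, 2018.

[6] M. F. Emzir, M. J. Woolley, and I. R. Petersen, Quantum filtering for multiple diffusive and Poissonian measurements, J. Phys. A: Math. Theor., vol. 48, 385302, 2015.

[7] J. E. Gough, M. R. James, H. I. Nurdin, and J. Combes, Quantum filtering for systems driven by fields in single-photon states or superposition of coherent states, Phys. Rev. A, vol. 86, 043819, 2012.

[8] P. van Loock and N. Lütkenhaus, Simple criteria for the implementation of projective measurements with linear optics, Phys. Rev. A, vol. 69, 012302, 2004.

[9] H. Maassen, Continuous observation of quantum systems, arXiv:2607.01158, 2026.

[10] K. R. Parthasarathy, An Introduction to Quantum Stochastic Calculus, Birkhäuser, 1992.

[11] M. Reed and B. Simon, Methods of Modern Mathematical Physics I: Functional Analysis, Academic Press, 1980.

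[12] M. Takeoka, M. Sasaki, and N. Lütkenhaus, Binary projective measurement via linear optics and photon counting, Phys. Rev. Lett., vol. 97, 040502, 2006.

[13] M. Takeoka, M. Sasaki, P. van Loock, and N. Lütkenhaus, Implementation of projective measurements with linear optics and continuous photon counting, Phys. Rev. A, vol. 71, 022318, 2005.

[14] J. Walgate, A. J. Short, L. Hardy, and V. Vedral, Local distinguishability of multipartite orthogonal quantum states, Phys. Rev. Lett., vol. 85, pp. 4972–4975, 2000.

[15] H. M. Wiseman and G. J. Milburn, Quantum Measurement and Control, Cambridge University Press, 2009.
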